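# Topological Obstructions to Learning Stabilizing Recurrent Equilibrium Network Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shape of the set of recurrent equilibrium network controllers that stabilize a plant with $m$ scalar sector bounded nonlinearities. For each $m\ge2$ and each nonempty open semialgebraic set $U\subset\mathbb R^{m-1}$, we construct a single-input single-output plant with two properties. First, the parameters that pass the diagonal-multiplier stability test form a set with the homotopy type of $U$. No other nonempty homotopy types occur with $m$ nonlinearities. Second, $U$ is a homotopy retract of the set of *all* globally exponentially stabilizing controllers, for any width and any order at least that of the plant. The second property concerns bounded activations such as $\tanh$ and a known, smooth, specially constructed plant nonlinearity of unbounded slope. We also show that, with twelve nonlinearities, it is undecidable whether a homeomorphic change of variables makes the certified parameter set convex. On a five-state example, projected policy gradient training cannot reach the zero controller, although that controller is certified and optimal.

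## I. Introduction

Stability can be built into reinforcement learning by confining every iterate to a set of stabilizing controllers. What can be learned then depends on the shape of that set. Reference [1] applies this approach to recurrent equilibrium networks (RENs) [2]. For linear plants it describes the certified controllers by a linear matrix inequality (LMI). For plants with sector bounded nonlinearities it obtains a set $\Theta$ that is a union of LMI sets, one for each plant multiplier. Training alternates between projecting onto one of these sets and updating the multiplier. A similar alternation is used in [3].

For linear plants the geometry is favorable. Full-order stabilizing controllers form at most two components, which differ by a change of state coordinates [4]. The same holds under an unstructured $H_\infty$ constraint [5]. Restricting the controller changes the picture: static decentralized gains can form exponentially many components [6], and static gains stabilizing a segment of plants can form a homotopy circle [7]. Reference [7] also shows that a nonempty open semialgebraic solution set can be transformed into an LMI, by the operations specified there, exactly when it is contractible. That alternation between a controller and a scaling can miss the optimum has long been known [8].

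We ask which shapes $\Theta$ can have, and whether its gaps and holes could be filled by a larger network or a better stability test.

*1) Contributions:* We classify the homotopy types of $\Theta$ for each number $m$ of nonlinearities. They are exactly those of open semialgebraic subsets of $\mathbb R^{m-1}$, and for $m\geq 2$ every nonempty type occurs for a single-input single-output (SISO) plant (Theorems 1 and 2). It follows that for $m=12$ no algorithm decides whether $\Theta$ is homeomorphic to a convex set (Corollary 1).

We then remove the certificate. For bounded activations and a suitable smooth plant nonlinearity, the prescribed topology survives as a homotopy retract of the set of all globally exponentially stabilizing RENs of at least the plant order (Theorem 3). In particular, two nonlinearities can separate arbitrarily many certified controllers, however many states and neurons are added (Corollary 2).

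Compared with [4], [5], we show that connectivity fails at the second nonlinearity. Unlike the examples above from [6], [7], we use dynamic controllers with no sparsity constraint, and a single known plant. The results are in the spirit of Mnëv's universality theorem [9], but the number of nonlinearities depends only on the dimension of $U$, and not on its complexity. We give no useful bound on the plant order.

*2) Notation:* We write $\|x\|_P^2=x^\top Px$, and $\simeq$ for homotopy equivalence. The norms $\|\cdot\|_\infty$ and $\|\cdot\|_2$ of a transfer function are taken on the unit circle, and $\langle\cdot\rangle$ is the mean over that circle. A space $U$ is a *homotopy retract* of $V$ if there are continuous maps $U\to V\to U$ whose composition is homotopic to the identity. In that case $V$ has at least as many path components as $U$, and each homology group of $U$ is a direct summand of that of $V$.

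## II. Certified Controllers

### A. Problem Formulation

Consider the plant of [1] after loop transformation:

$$
\begin{aligned}
x(k+1)&=Ax(k)+B_1q(k)+B_2u(k), & y(k)&=C_1x(k),\\
p(k)&=C_2x(k)+D_3q(k), & q(k)&=\Delta(p(k)).
\end{aligned}\tag{1}
$$

Here $x\in\mathbb R^n$, and $\Delta:\mathbb R^m\to\mathbb R^m$ acts elementwise and lies in the sector $[-1,1]$, that is, $|\Delta_i(p_i)|\le|p_i|$. A REN controller of order $r$ and width $h$ is

$$
\begin{bmatrix}\xi(k+1)\\u(k)\\v(k)\end{bmatrix}
=\theta\begin{bmatrix}\xi(k)\\w(k)\\y(k)\end{bmatrix},\qquad w(k)=\phi(v(k)),\tag{2}
$$

with $\xi\in\mathbb R^r$ and $v,w\in\mathbb R^h$. Each scalar activation is differentiable, vanishes at zero, and has slope in $[0,1]$.

Fix a rate $\rho\in(0,1]$ and let $\zeta=(x,\xi)$. We call $\theta$ *certified* if there are $P\succ0$ and diagonal $\Lambda_\Delta,\Lambda_\phi\succ0$ such that

$$
\|\zeta^+\|_P^2+\|p\|_{\Lambda_\Delta}^2+4w^\top\Lambda_\phi(v-w)<\rho^2\|\zeta\|_P^2+\|q\|_{\Lambda_\Delta}^2\tag{3}
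$$

for all $(\zeta,q,w)\ne0$. The next state $\zeta^+$ and the signals $p,v$ are given by the linear equations in (1) and (2).

The substitution $z=2w-v$ turns (3) into the Lyapunov condition of [1], and either inequality makes this substitution invertible. By [1, Lemmas 2 and 3], a certified controller is well-posed and globally exponentially stabilizing for every $\Delta$ in the sector. Since (3) is strict, the rate is below $\rho$. Let $\mathcal K_{r,h}$ be the set of certified controllers.

For $r=n$, reference [1] uses the change of variables of [10] to write (3) as a strict inequality $\mathrm{LMI}(\hat\theta,\Lambda_\Delta)$ that is affine in each argument separately. Its solutions are the images of those solutions of (3) in which $P$ has an invertible off-diagonal block. Define

$$
\Theta=\{\hat\theta:\ \mathrm{LMI}(\hat\theta,\Lambda_\Delta)\text{ holds for some }\Lambda_\Delta\}.
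$$

Algorithm 2 of [1] starts from $\Lambda_\Delta=I$. It repeatedly takes a gradient step, projects $\hat\theta$ with $\Lambda_\Delta$ fixed, and selects a new feasible $\Lambda_\Delta$ with $\hat\theta$ fixed.

**Problem 1.** Determine the homotopy types that $\Theta$ can have for a given $m$.

### B. Reduction to the Plant Multipliers

Condition (3) is homogeneous in $(P,\Lambda_\Delta,\Lambda_\phi)$. For $d\in\mathbb R^{m-1}$ we therefore put $d_m=0$ and $\Lambda(d)=\mathrm{diag}(e^{d_1},\dots,e^{d_m})$, and define

$$
\mathcal L=\{d:\ \text{a controller of some order and width is certified with }\Lambda_\Delta=\Lambda(d)\}.
$$

The *linear part* of $\theta$ is the controller obtained by setting $w=0$. It is certified by the same $P$ and $\Lambda_\Delta$ as $\theta$. Conversely, adding neurons with zero weights preserves (3) for any $\Lambda_\phi\succ0$.

Write the loop formed with the linear part as $\zeta^+=\mathcal A\zeta+\mathcal Bq$, $p=\mathcal C\zeta+D_3q$, and let

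$$
T(s)=D_3+s\,\mathcal C(\rho I-s\mathcal A)^{-1}\mathcal B=\sum_{k\ge0}T_ks^k .
$$

Thus $s$ stands for $\rho$ times the unit delay. By the bounded real lemma, a linear controller is certified with $\Lambda(d)$ exactly when $\mathcal A$ has spectral radius below $\rho$ and

$$
\|\Lambda(d)^{1/2}\,T\,\Lambda(d)^{-1/2}\|_\infty<1.\tag{4}
$$

We use the following standard fact repeatedly; see also [7, Lemma 5.1].

**Lemma 1.** Let $B\subset\mathbb R^a$, and let $E$ be relatively open in $B\times\mathbb R^b$ with nonempty convex fibers over $B$. Then the projection $E\to B$ has a continuous section and is a homotopy equivalence.

*Proof.* A point of one fiber belongs to all nearby fibers. A partition of unity combines these local choices into a section. Line segments in the fibers deform $E$ onto its graph. ∎

**Theorem 1.** The following hold for every plant (1) and every width $h$.

(a) $\mathcal L$ is open, it is semialgebraic in the coordinates $e^{d_i}$, and $\Theta\simeq\mathcal L$.

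(b) For $r\ge n$ there is a continuous map $d\mapsto\theta(d)$ from $\mathcal L$ to $\mathcal K_{r,h}$ such that $\theta(d)$ is certified with $\Lambda(d)$.

(c) For $r>n$, the path components of $\mathcal K_{r,h}$ and $\mathcal L$ are in bijection. Corresponding components have isomorphic homotopy groups $\pi_k$ for $1\le k<r-n$.

(d) If $0\in\mathcal L$, then every multiplier produced by Algorithm 2 of [1] lies, after normalization, in the component of $\mathcal L$ containing $0$.

*Proof.* Let $X$ and $Y$ be the leading $n\times n$ blocks of $P$ and $P^{-1}$, and let $G=\begin{bmatrix}A&B_1\\C_2&D_3\end{bmatrix}$. Apply the elimination lemma [11] to the linear part. It shows that a given triple $(P,\Lambda_\Delta,\Lambda_\phi)$ certifies some controller exactly when

$$
\begin{aligned}
G^\top\mathrm{diag}(X,\Lambda_\Delta)\,G&\prec\mathrm{diag}(\rho^2X,\Lambda_\Delta)&&\text{on }\ker[\,C_1\ \ 0\,],\\
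G\,\mathrm{diag}(\rho^{-2}Y,\Lambda_\Delta^{-1})\,G^\top&\prec\mathrm{diag}(Y,\Lambda_\Delta^{-1})&&\text{on }\ker[\,B_2^\top\ \ 0\,].
\end{aligned}\tag{5}
$$

The matrices $Y\succ0$, $P_{22}\succ0$ and $F=P_{12}P_{22}^{-1/2}\in\mathbb R^{n\times r}$ are free coordinates for $P\succ0$, and $X=Y^{-1}+FF^\top$.

Let $E_0$ be the open set of triples $(X,Y,d)$ that satisfy (5) with $\Lambda_\Delta=\Lambda(d)$ and have $X\succ Y^{-1}\succ0$. Its fibers over $d$ are convex. Any solution of (5) with $X\succeq Y^{-1}\succ 0$ enters $E_0$ after a small increase of $X$. Conversely, each point of $E_0$ defines a matrix $P$ for every $r\ge n$, through

$$
P_{22}=I,\qquad F=[\,(X-Y^{-1})^{1/2}\ \ 0\,].\tag{6}
$$

Hence $E_0$ projects onto $\mathcal L$. So $\mathcal L$ is open and semialgebraic as stated, and $E_0\simeq\mathcal L$.

For $r=n$, the block $P_{12}$ in (6) is invertible. The solution set of $\mathrm{LMI}(\hat\theta,\Lambda_\Delta)$ therefore projects, with convex fibers, both onto $\Theta$ and onto $\{c\Lambda(d):c>0,\ d\in\mathcal L\}$. Lemma 1 gives (a).

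A section of $E_0\to\mathcal L$ and (6) give a continuous $P(d)$. Take $\Lambda_\phi=I$. Since (3) is convex in $\theta$, Lemma 1 gives (b).

For (c), apply Lemma 1 to both projections of the set of controller–certificate pairs, with $\Lambda_\Delta$ normalized, and discard the free variables $P_{22}$ and $\Lambda_\phi$. This gives $\mathcal K_{r,h}\simeq E_1$, where $E_1$ is the open set of triples $(Y,F,d)$ satisfying (5).

The locus $\operatorname{rank}F<n$ is a closed finite union of submanifolds of codimension at least $r-n+1$. By general position, removing it does not change $\pi_k$ for $0\le k<r-n$. The polar decomposition of $F$ identifies the remainder with $E_0\times\{O\in\mathbb R^{n\times r}:OO^\top=I\}$. The second factor is a Stiefel manifold, which is $(r-n-1)$-connected. This proves (c).

For (d), two consecutive multipliers are feasible for the same $\hat\theta$, and so is the segment between them. ∎

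For $m=1$ the set $\mathcal L$ is a point or is empty, so there is no obstruction. From now on $m\ge2$.

### C. Plant Parameterization

Let $N\ge1$, and let $g,\alpha_1,\dots,\alpha_m$ be real polynomials, where no $\alpha_i$ vanishes on the unit circle. Consider the SISO plant

$$
y=s\sum_{i=1}^m\alpha_i(-s)\,q_i,\qquad p_i=\alpha_i(s)\big(g(s)\,y+s^Nu\big).\tag{7}
$$

Take finitely many past values of $q$ and $u$ as the state. Then (7) has the form (1), with $A$ nilpotent, $D_3=0$, and no zero row in $C_2$.

By the Fejér–Riesz theorem there is a unique real polynomial $W_d$, with $W_d(0)>0$ and no zeros in the closed unit disc, such that

$$
|W_d(s)|^2=\Big(\sum_i e^{d_i}|\alpha_i(s)|^2\Big)\Big(\sum_i e^{-d_i}|\alpha_i(-s)|^2\Big),\qquad|s|=1.\tag{8}
$$

Let $\Gamma(d)$ be the $N\times N$ lower triangular Toeplitz matrix whose first column lists the first $N$ Taylor coefficients of $gW_d$.

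**Lemma 2.** For the plant (7), $\mathcal L=\{d:\|\Gamma(d)\|<1\}$.

*Proof.* The stored values of $q$, a linear controller, and the stored values of $u$ form a cascade. So $\mathcal A$ has spectral radius below $\rho$ exactly when the state matrix of the controller does. The transfer functions $K(s)$ of such controllers are the real rational functions with no poles in the closed disc. We have

$$
T(s)=s\,\alpha(s)\,\big(g(s)+s^NK(s)\big)\,\alpha(-s)^\top .
$$

This matrix has rank at most one. On $|s|=1$, in both the spectral and the Frobenius norm,

$$
\|\Lambda(d)^{1/2}T(s)\Lambda(d)^{-1/2}\|=\big|W_d(s)\big(g(s)+s^NK(s)\big)\big|.\tag{9}
$$

As $K$ varies, $W_d(g+s^NK)$ ranges over all real rational functions that have no poles in the closed disc and share their first $N$ coefficients with $gW_d$. By the Carathéodory–Fejér theorem [12], the least supremum norm of such a function is $\|\Gamma(d)\|$. Now apply (4). ∎

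The next lemma makes $\log W_d$ nearly linear in $d$. It uses a chattering argument in frequency: if one filter dominates at each frequency, then the logarithm of each sum in (8) selects one coordinate of $d$.

**Lemma 3.** Let $\tau_1,\dots,\tau_{m-1}<N$ be distinct odd positive integers, and let $\eta=1/m^2$. There is a sequence of filters $\alpha^{(j)}$ with rational coefficients for which the first $N$ Taylor coefficients of $W_d^{(j)}$ have the following properties.

(a) They converge, in $C^1$ on compact sets of $d$, to those of $\exp\big(\eta\sum_{i<m}d_is^{\tau_i}\big)$.

(b) For each $C$ there is $C'$ such that, for all large $j$, if these coefficients are bounded by $C$ in absolute value, then $\|d\|\le C'$.

*Proof.* Put $\bar a_i(\omega)=1/m+\eta\cos\tau_i\omega$ for $i<m$, and $\bar a_m=1-\sum_{i<m}\bar a_i$. All these functions are positive. Divide $[0,\pi]$ into $j$ equal intervals, and split each interval $I$ into $m$ pieces of lengths $\int_I\bar a_i$. Let $\chi_i$ be the indicator of the union of the $i$th pieces, extended to an even periodic function. Then $\chi_i\to\bar a_i$ weakly as $j\to\infty$.

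The Fejér means of the $\chi_i$ are even, strictly positive trigonometric polynomials with sum one. Take means of sufficiently high order, factor them by Fejér–Riesz, and round the coefficients. This gives rational $\alpha_i$, without zeros on the circle, such that

$$
S(\omega):=\sum_i|\alpha_i(e^{\mathrm i\omega})|^2\to1\ \text{ uniformly},\qquad\langle|a_i-\chi_i|\rangle\to0,
$$

where $a_i=|\alpha_i|^2/S$. Put $b_i(\omega)=a_i(\omega+\pi)$. Then $\langle a_i-b_i\rangle=0$. Since $\tau_i$ is odd, for $i<m$ we have

$$
\langle(a_i-b_i)\cos k\omega\rangle\to\begin{cases}\eta,&k=\tau_i,\\0,&\text{otherwise.}\end{cases}\tag{10}
$$

For a probability vector $a$, let $J(d,a)=\log\sum_ia_ie^{d_i}-\sum_ia_id_i$. This is nonnegative by Jensen's inequality. Equation (8) becomes

$$
\log|W_d|^2=\sum_{i<m}d_i(a_i-b_i)+J_d+\varepsilon,\tag{11}
$$

where $J_d(\omega)=J(d,a(\omega))+J(-d,b(\omega))\ge0$. The term $\varepsilon(\omega)=\log S(\omega)+\log S(\omega+\pi)$ does not depend on $d$ and tends to zero uniformly. Writing $\log W_d=\sum_kc_ks^k$, we have

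$$
c_0=\tfrac12\langle\log|W_d|^2\rangle,\qquad c_k=\langle\log|W_d|^2\cos k\omega\rangle\quad(k\ge1).\tag{12}
$$

The function $J$ is smooth, and it vanishes for all $d$ when $a$ is a vertex of the simplex. So on compact sets of $d$, both $J(d,a(\omega))$ and its gradient in $d$ are $O(\|a(\omega)-\chi(\omega)\|)$. The same holds for $b$, with $\chi$ shifted by $\pi$. Thus $J_d$ and $\nabla_dJ_d$ tend to zero in $L^1$, uniformly on compact sets of $d$. Equations (10)–(12) and exponentiation give (a).

For (b), note that $c_0=\frac12\langle J_d\rangle+\frac12\langle\varepsilon\rangle$ for every $d$. For large $j$ this gives $W_d(0)=e^{c_0}\ge1/2$, while $W_d(0)\le C$ bounds $\langle J_d\rangle$. The numbers $c_1,\dots,c_{N-1}$ are polynomials in the first $N$ coefficients of $W_d/W_d(0)$, so they are bounded as well. Since $|\langle J_d\cos k\omega\rangle|\le\langle J_d\rangle$, equations (11) and (12) bound

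$$
\sum_{i<m}d_i\langle(a_i-b_i)\cos\tau_l\omega\rangle,\qquad l=1,\dots,m-1,
$$

independently of $j$. By (10), the matrix of this linear map tends to $\eta I$. Hence $d$ is bounded. ∎

### D. Classification

Define the larger set

$$
\mathcal L'=\{d:\ \text{the first column of }\Gamma(d)\text{ has squared norm less than }m\}\supset\mathcal L .
$$

It will control the uncertified controllers in Section III.

**Theorem 2.** Let $m\ge2$ and $\rho\in(0,1]$, and let $U\subset\mathbb R^{m-1}$ be nonempty, open and semialgebraic. There is a SISO plant (7), with rational polynomials, for which $\mathcal L$ is homeomorphic to $U$. In particular, $\Theta\simeq U$. Moreover, after a positive rescaling of each coordinate of $d$, we have $\mathcal L\subset\mathcal L'\subset U$, and the inclusion $\mathcal L\to U$ is a homotopy equivalence.

*Proof.* **Step 1: a polynomial describing $U$.** Every closed semialgebraic set is the zero set of a $C^2$ semialgebraic function [13]. Let $f_0$ be such a function for the complement of $U$. Then $f(t)=f_0(t)^{-2}+\|t\|^2$ is proper on $U$. Being semialgebraic, it has finitely many critical values. Scale $f$ so that they all lie below $1/2$.

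The flow of $\nabla f/\|\nabla f\|^2$ identifies $\{f\ge1/2\}$ with $\Sigma\times[1/2,\infty)$, where $\Sigma=f^{-1}(1/2)$ and the second coordinate is the value of $f$. Put

$$
\Omega=\{f<m+2\},\qquad Z=\{1/2\le f\le m+2\}.
$$

There is a rational polynomial $\psi$, of degree $D\ge2$, such that

$$
|\psi|<1\text{ on }\{f\le1/2\},\qquad\psi>0\text{ and }\nabla\psi\cdot\nabla f>0\text{ on }Z,\qquad\psi>m+1\text{ outside }\Omega.\tag{13}
$$

To construct it, truncate $f$ smoothly above the level $m+3$ and extend it by a constant outside $U$. Choose a rational $b$ with $\overline\Omega\subset\{\|t\|<b\}$. Approximate the extended function closely in $C^1$ on $\{\|t\|\le2b\}$ by a rational polynomial, and add $(\|t\|/b)^{2l}$. For large $l$ the added term is $C^1$-small on $\overline\Omega$, is nonnegative, and dominates on $\{\|t\|\ge2b\}$. This gives (13).

**Step 2: placing $\psi$ in the corner of a Toeplitz matrix.** We use a Kronecker substitution. Choose an odd integer $Q>2D(D+1)^{m-1}$ and set $\tau_i=Q+2(D+1)^i$.

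Let $\kappa,\kappa'$ be multi-indices with $|\kappa|\le D$ and $\kappa'\cdot\tau=\kappa\cdot\tau$. Since $\kappa\cdot\tau<(D+1)Q$, we have $|\kappa'|\le D$. Reducing modulo $Q$ and comparing digits in base $D+1$ gives $\kappa'=\kappa$.

Write $\psi=\sum_\kappa\psi_\kappa t^\kappa$, summing over the nonzero coefficients, and define

$$
N=1+\max_\kappa\kappa\cdot\tau,\qquad g_1(s)=\sum_\kappa\psi_\kappa\,\kappa!\,s^{N-1-\kappa\cdot\tau}.
$$

Then $g_1(0)\ne0$ and $N>2Q>\tau_i$. By the uniqueness just shown,

$$
g_1(s)\exp\Big(\sum_it_is^{\tau_i}\Big)=\sum_k\gamma_k(t)s^k,\qquad\gamma_{N-1}=\psi,
$$

where the $\gamma_k$ are polynomials.

For an integer $R\geq 1$, put $g(s)=R^{1-N}g_1(Rs)$ and use the coordinates $t_i=\eta R^{-\tau_i}d_i$. The $k$th coefficient of $g(s)\exp(\eta\sum_id_is^{\tau_i})$ is $R^{k+1-N}\gamma_k(t)$. Let $\Gamma_R(t)$ be the corresponding $N\times N$ Toeplitz matrix. As $R\to\infty$, it converges in $C^1(\overline\Omega)$ to the matrix with $\psi(t)$ in the lower left corner and zeros elsewhere.

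**Step 3: choosing the filters.** Call a $C^1$ matrix function *admissible* if its norm is below one on $\{f\le1/2\}$ and, on $Z$, its largest singular value is simple and has positive derivative along $\nabla f$. A simple nonzero singular value depends smoothly on the matrix, so admissibility is open in $C^1(\overline\Omega)$.

The corner matrix is admissible by (13). Fix $R$ so large that $\Gamma_R$ is admissible. With the filters of Lemma 3, $\Gamma$ is then admissible for all large $j$.

Since $g(0)\ne0$, membership of $d$ in $\mathcal L'$ bounds the first $N$ coefficients of $W_d$ by a constant independent of $j$. By Lemma 3(b), $\mathcal L'$ lies in a fixed ball for all large $j$. On that ball the corner entry of $\Gamma$ is eventually within $1$ of $\psi$, so it exceeds $m$ outside $\Omega$. Fix such a $j$. Then $\mathcal L\subset\mathcal L'\subset\Omega\subset U$.

**Step 4: identifying $\mathcal L$.** Along the flow line through $\sigma\in\Sigma$, the function $\|\Gamma\|$ increases strictly across $Z$, from below one to at least $\sqrt m$. It equals one at a unique level $\ell(\sigma)$, which is continuous in $\sigma$. By Lemma 2,

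$$
\mathcal L=\{f\le1/2\}\cup\{(\sigma,c):1/2\le c<\ell(\sigma)\}.
$$

Keep $\{f\le1/2\}$ fixed and send the level $c$ to $\frac12+(c-\frac12)/(\ell(\sigma)-c)$. This is a homeomorphism from $\mathcal L$ onto $U$. It is homotopic to the inclusion along the flow lines. ∎

Theorems 1(a) and 2 solve Problem 1. Every finite simplicial complex of dimension $k$ embeds in $\mathbb R^{2k+1}$, where it has an open semialgebraic neighborhood of the same homotopy type. It therefore occurs with $2k+2$ nonlinearities. This limits any attempt to extend the convexification in [1] from linear to nonlinear plants.

**Corollary 1.** Fix a rational $\rho\in(0,1]$ and a width $h$. Consider SISO plants with rational matrices, $m=12$ and $\Theta\ne\emptyset$. No algorithm decides whether $\Theta$ is contractible, or whether it is homeomorphic to a convex set.

*Proof.* We first show that the two properties coincide. A nonempty convex set is contractible. For the converse, multiplying $(P,\Lambda_\Delta,\Lambda_\phi)$ by $c>0$ multiplies the block $X$ of $\hat\theta$ by $c$, and every other block by $c$, $1$ or $1/c$. Hence $\Theta$ is diffeomorphic to $(\Theta\cap\{\operatorname{tr}X=1\})\times\mathbb R$, and its dimension is at least six. By Stallings' theorem [14], a contractible product of two open smooth manifolds of positive dimension is homeomorphic to Euclidean space when the total dimension is at least five.

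By a theorem of Novikov, contractibility of finite complexes of dimension at most five is undecidable [15, Appendix]. Given such a complex, Theorem 2 shows that some rational SISO plant with $m=12$ has $\mathcal L$ homotopy equivalent to it.

Such a plant can be found by search. For each rational plant, quantifier elimination and semialgebraic triangulation [16] compute a finite complex homotopy equivalent to $\mathcal L$. By simplicial approximation, a homotopy equivalence between finite complexes has a finite, checkable witness. Enumerate plants and witnesses together until a pair is accepted. A decision procedure for $\Theta$ would then decide whether the given complex is contractible. ∎

## III. Stabilizing Controllers Without a Certificate

### A. Problem Formulation

Condition (3) is only sufficient for stability, so the holes in $\Theta$ might be filled by controllers that it fails to certify. We now fix a known $\Delta$ and consider stability itself.

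**Assumption 1.** The activations are bounded, as is $\tanh$. The plant has $D_3=0$ and no zero row in $C_2$.

Let $\mathcal S_{r,h}$ be the set of well-posed controllers (2) for which there are $c>0$ and $\sigma\in(0,\rho)$ such that

$$
\|\zeta(k)\|\le c\,\sigma^k\|\zeta(0)\|\qquad\text{for all }k\text{ and }\zeta(0).\tag{14}
$$

For $\rho=1$ this is ordinary global exponential stability. We have $\mathcal K_{r,h}\subset\mathcal S_{r,h}$.

**Problem 2.** Determine whether the topology in Theorem 2 can persist in $\mathcal S_{r,h}$ for all $r\ge n$ and all $h$.

We use one nonlinearity $\Delta_\star$ for each $m$. Choose smooth elementwise maps $\Delta^{(j)}$ in the sector, with components supported in $\{1/b_j\le|p_i|\le b_j\}$, where $2\le b_j\to\infty$. Choose them so that every continuous elementwise map in the sector is a locally uniform limit of a subsequence. This is possible by separability. Take $R_1=1$ and $R_j>b_jb_{j-1}R_{j-1}$, and set

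$$
\Delta_\star(p)=\sum_jR_j\,\Delta^{(j)}(p/R_j).
$$

In each component the supports are disjoint and locally finite, so $\Delta_\star$ is smooth and lies in the sector. For $|p_i|\le b_j$, the $i$th components of $\Delta_\star(R_jp)/R_j$ and $\Delta^{(j)}(p)$ differ by at most $1/b_j$. Thus every continuous elementwise map in the sector is a locally uniform limit of these rescalings along a subsequence.

### B. Necessary Stability Condition

Let $H_{ij}(\theta)=\|T_{ij}\|_2^2$, where $T_{ij}$ is an entry of the transfer function formed with the linear part of $\theta$. The next lemma combines two familiar ideas. A static nonlinearity can imitate a time-varying gain along one trajectory, and random gains lead to the mean-square small gain condition [17].

**Lemma 4.** Let Assumption 1 hold, let $\Delta=\Delta_\star$, and let $\theta\in\mathcal S_{r,h}$. Then $\mathcal A$ has spectral radius below $\rho$, and there are $\nu_1,\dots,\nu_m>0$ such that

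$$
\sum_jH_{ij}(\theta)\,\nu_j<\nu_i,\qquad i=1,\dots,m.\tag{15}
$$

*Proof.* **Step 1: all static nonlinearities.** Let $\Delta'$ be a continuous elementwise map in the sector. Choose a subsequence along which $\Delta_\star(R_j\,\cdot)/R_j\to\Delta'$. Start the closed loop at $R_j\zeta(0)$ and divide the trajectory by $R_j$. Since $\phi$ is bounded, the neurons contribute $O(1/R_j)$ at each step. By induction on $k$, the rescaled trajectories converge to that of

$$
\zeta^+=\mathcal A\zeta+\mathcal B\Delta'(\mathcal C\zeta).
$$

This system therefore satisfies (14), with $c$ and $\sigma$ independent of $\Delta'$. Taking $\Delta'=0$ proves the claim about $\mathcal A$.

**Step 2: all time-varying gains.** Consider

$$
\zeta(k+1)=\big(\mathcal A+\mathcal B\,\delta(k)\,\mathcal C\big)\zeta(k),\tag{16}
$$

where each $\delta(k)$ is diagonal with entries in $[-1,1]$. Then $p_i(k)=L_{i,k}(\delta(0),\dots,\delta(k-1))\,\zeta(0)$ for a row vector $L_{i,k}$ that is polynomial in the gains.

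Suppose that $p_i(k)$ and $p_i(k+l)$ are the same polynomial for some $l\ge1$. Then

$$
L_{i,k}(\delta(0),\dots,\delta(k-1))=L_{i,k}(\delta(l),\dots,\delta(l+k-1))\,\Phi,
$$

where $\Phi$ is the product of the first $l$ matrices in (16). Since $\mathcal A$ is Schur stable, there is a norm in which $\|\Phi\|\le\vartheta<1$ for all gains in a small box around zero. Taking suprema over this box, in the dual norm, gives $\sup\|L_{i,k}\|\le\vartheta\sup\|L_{i,k}\|$. So $L_{i,k}$ vanishes identically, and both polynomials are zero.

Consequently, on any finite horizon, there is a dense set of gains and initial states for which the nonzero values of each sequence $p_i(k)$ are distinct. For such data choose continuous functions $\beta_i:\mathbb R\to[-1,1]$ with $\beta_i(p_i(k))=\delta_i(k)$ whenever $p_i(k)\ne0$. The static map $\Delta_i'(p_i)=\beta_i(p_i)p_i$ produces the same trajectory on that horizon. By Step 1 and continuity, every trajectory of (16) satisfies (14).

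**Step 3: random gains.** Let the $\delta_i(k)$ be independent uniform signs. Let $\zeta(0)$ be independent of them, with zero mean and identity covariance. The signal $\bar p(k)=\rho^{-k}p(k)$ satisfies

$$
\bar p_i(k)=\rho^{-k}\mathcal C_i\mathcal A^k\zeta(0)+\sum_{l<k}\sum_j(T_{k-l})_{ij}\,\delta_j(l)\,\bar p_j(l),
$$

where $\mathcal C_i$ is the $i$th row of $\mathcal C$. The terms on the right are mutually orthogonal in mean square, because $\bar p(l)$ depends only on $\zeta(0)$ and earlier signs. By Step 2, $\nu_i=\sum_k\mathbb E\,\bar p_i(k)^2$ is finite. Taking second moments and summing over $k$ gives

$$
\nu_i\ge\|\mathcal C_i\|^2+\sum_jH_{ij}\nu_j .
$$

Since $\mathcal C_i\ne0$, this proves (15). ∎

### C. Stabilizing Reinforcement Learning Problem

**Theorem 3.** Let $m\ge2$ and $\rho\in(0,1]$, and let $U\subset\mathbb R^{m-1}$ be nonempty, open and semialgebraic. Take the SISO plant of Theorem 2 with $\Delta=\Delta_\star$, and let the activations be bounded. Then, for all $r\ge n$ and $h\ge0$, the set $U$ is a homotopy retract of $\mathcal S_{r,h}$. It is also a homotopy retract of every set $\mathcal V$ with $\mathcal K_{r,h}\subset\mathcal V\subset\mathcal S_{r,h}$.

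*Proof.* We use the rescaled coordinates of Theorem 2 to regard $\mathcal L\subset\mathcal L'$ as subsets of $U$. For $\theta\in\mathcal S_{r,h}$ define

$$
\mathcal D(\theta)=\Big\{d:\ \sum_{i,j}e^{d_i-d_j}H_{ij}(\theta)<m\Big\}.
$$

This set is convex. It is nonempty, since by (15) it contains the point given by $e^{d_i}=\nu_m/\nu_i$. By (9),

$$
\sum_{i,j}e^{d_i-d_j}H_{ij}(\theta)=\|W_d(g+s^NK)\|_2^2,
$$

where $K$ is the transfer function of the linear part. By Parseval's identity, the right side is at least the squared norm of the first column of $\Gamma(d)$. Hence $\mathcal D(\theta)\subset\mathcal L'\subset U$.

The functions $H_{ij}$ are continuous on $\mathcal S_{r,h}$, because $\mathcal A$ has spectral radius below $\rho$ there. Lemma 1 gives a continuous map $\Pi:\mathcal S_{r,h}\to U$ with $\Pi(\theta)\in\mathcal D(\theta)$.

Let $\theta(d)$ be the map of Theorem 1(b). By (4), $d\in\mathcal D(\theta(d))$. The segment from $d$ to $\Pi(\theta(d))$ therefore lies in $\mathcal D(\theta(d))\subset U$. So the composition

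$$
\mathcal L\longrightarrow\mathcal K_{r,h}\subset\mathcal V\xrightarrow{\ \Pi\ }U
$$

is homotopic to the inclusion $\mathcal L\to U$. Precomposing with a homotopy inverse of this inclusion completes the proof. ∎

The set $\mathcal V$ may be the feasible set of any sound test for (14) that accepts at least the controllers accepted by (3). This includes tests that use $\Delta_\star$ exactly.

**Corollary 2.** Let the activations be bounded. For each $J$ there is a smooth SISO plant with two nonlinearities that has $J$ certified linear controllers with the following property. For no $r$ and $h$ does a path in $\mathcal S_{r,h}$ join realizations of two of them.

*Proof.* Let $U\subset\mathbb R$ consist of $J$ disjoint open intervals. Choose a linear controller certified by a multiplier in each component of $\mathcal L$.

For any $r$ and $h$, label $\theta\in\mathcal S_{r,h}$ by the component of $U$ containing $\mathcal D(\theta)$. The label is locally constant and depends only on $K$. Moreover, the input-output map of the REN determines $K$, as one sees by scaling up the input and using the boundedness of $\phi$. The chosen controllers have distinct labels. ∎

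For this plant, a continuous map from a convex set into $\mathcal S_{r,h}$ reaches at most one of the $J$ controllers. This applies to LMI parameterizations and to unconstrained parameterizations alike.

## IV. Example

The plants of Theorem 2 have high order, but a small plant with two inputs and two outputs already shows the effect on training. Let $\rho\in[0.8,1]$ and

$$
\begin{gathered}
x_1^+=q_1,\quad x_2^+=q_2,\quad x_3^+=8x_2+u_1,\quad x_4^+=4x_3-8u_2,\quad x_5^+=u_2,\\
y=(x_1-8x_2,\ x_3),\qquad p=(x_4,\ x_5),
\end{gathered}
$$

with any $\Delta$ in the sector. Write $\Lambda_\Delta=\mathrm{diag}(\lambda_1,\lambda_2)$ and $\mu=\sqrt{\lambda_2/\lambda_1}$.

### A. Two Separated Controllers

With $u=0$, the only path from $q$ to $p$ is $p_1(k+3)=32q_2(k)$. By (4), the zero controller is certified when $\mu>32\rho^{-3}$. A small perturbation of $P$ makes its off-diagonal block invertible, so this controller is represented in $\Theta$.

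With $u=(y_1,y_2/2)$, the only path is $p_2(k+3)=q_1(k)/2$. This controller is certified at $\mu=1$, because $\rho^3>1/2$. In both cases $\mathcal A$ is nilpotent.

For an arbitrary linear controller let $M=\rho^3T_3$. Start from the zero state and apply the impulse $q(0)=(8,1)$. Then $y(0)=y(1)=0$, so $u(0)=u(1)=0$ and $x_3(2)=8$. Hence

$$
\begin{bmatrix}1&8\end{bmatrix}M\begin{bmatrix}8\\1\end{bmatrix}=p_1(3)+8p_2(3)=32.\tag{17}
$$

Condition (4) gives $\|\Lambda_\Delta^{1/2}M\Lambda_\Delta^{-1/2}\|<1$. By (17) and the Cauchy–Schwarz inequality,

$$
32<\sqrt{(\lambda_1^{-1}+64\lambda_2^{-1})(64\lambda_1+\lambda_2)}=\mu+64/\mu .
$$

This fails at $\mu=3$. By Theorem 1(d), Algorithm 2 of [1] keeps $\mu<3$ for every width, every initial $\hat\theta$, and every sequence of gradient steps.

For $\Delta=\Delta_\star$ and bounded activations, the two controllers are also separated in $\mathcal S_{r,h}$. Inequality (15) gives $|M_{11}|<1$, $|M_{22}|<1$ and $|M_{12}M_{21}|<1$. Then (17) gives $M_{12}+64M_{21}>16$, so $M_{12}-64M_{21}$ cannot vanish. This quantity equals $32$ at the first controller and $-32$ at the second.

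### B. Loss of Reward

As in the pendulum example of [1], let the single step reward be $4-\|u(k)\|^2$, summed over at least two steps. The zero controller is then optimal. Start from $x(0)=(0,1,0,0,0)$ and $\xi(0)=0$, and consider any REN certified with $\mu<3$.

Inequality (3) at $\zeta=0$, $w=0$, $q=(0,1)$ gives $\|\zeta(0)\|_P^2<\lambda_2$. The quantity $\|\zeta(k)\|_P$ does not increase along the closed loop. Evaluating (3) at $\zeta(2)$ and $w(2)$, with $q=0$, gives $\lambda_1p_1(2)^2\le\|\zeta(2)\|_P^2$. Therefore

$$
|32+4u_1(0)-8u_2(1)|=|p_1(2)|<\mu<3,
$$

and so $u_1(0)^2+u_2(1)^2>29^2/80>10$. Every projected iterate thus loses more than $10$ units of reward relative to the zero controller. Restarting with another random $\hat\theta$ does not help, because the first projection always uses $\Lambda_\Delta=I$.

## V. Conclusion

We classified the homotopy types of the certified parameter set for each number of sector bounded nonlinearities, and realized them with one input and one output. For bounded activations and the nonlinearity $\Delta_\star$, the same topology is a homotopy retract of the set of all globally exponentially stabilizing RENs of at least the plant order. More neurons, more states and sharper stability tests cannot remove it. For the alternating algorithm, reaching another component requires changing the initial multiplier.

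The results on certified sets hold for every nonlinearity in the sector. Theorem 3 uses $\Delta_\star$, whose slope is unbounded. We have not determined whether it holds for a fixed slope restricted nonlinearity, or what topology $\mathcal S_{r,h}$ can have when $m=1$.
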